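\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\date{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cb}{\operatorname{cb}}

\begin{document}

\centerline{\bf Skorohod parametrizations that are Lipschitz}
\centerline{\bf in the Kantorovich metric}

\vskip .2in
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
We describe the complete separable metric spaces on which all probability measures with finite first moment can be represented by mappings of $[0,1]$ so that every two of these mappings solve the Kantorovich problem for the distance cost up to a common constant factor. This is possible precisely when the finite subsets of the space embed, with uniformly bounded expected distortion, into random iterated compositions of equilateral spaces and subsets of the line. The parametrization can then be made jointly Borel. For spaces of finite Nagata dimension, in particular for subsets of Euclidean spaces and for trees, we obtain a geometric criterion: the only obstruction is the presence of combs whose teeth have arbitrarily large total height relative to the length of the spine. It follows that such a parametrization exists on every complete Ahlfors $1$-regular space and fails to exist on a compact planar tree.

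\section{Introduction}

Let $(X,d)$ be a complete separable metric space and let $\mathcal P_1(X)$ be the set of Borel probability measures on $X$ with finite first moment. The Kantorovich distance between $\mu,\nu\in\mathcal P_1(X)$ is
$$
K_d(\mu,\nu)=\min_\sigma\int d(x,y)\,\sigma(dx\,dy),
$$
where $\sigma$ runs over the measures with marginals $\mu$ and $\nu$.

A theorem of Skorohod \cite{Sk}, in the form given by Blackwell and Dubins \cite{BD} and Fernique \cite{F}, represents every probability measure $\mu$ as the law of a mapping $\xi_\mu\colon[0,1]\to X$ in such a way that weak convergence of measures becomes almost everywhere convergence of mappings. Bogachev and Malofeev \cite{BM} proved that $\xi_\mu(t)$ can be taken Borel in $(\mu,t)$. In the same paper they selected optimal Kantorovich plans in a Borel way with respect to a parameter. Continuous selections of approximately optimal plans were then constructed by Bogachev and Popova \cite{BP}, and parametrizations on submetric spaces are considered in \cite{J}.

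These two subjects of \cite{BM} are related, because a parametrization is itself a selection of plans: the law of $(\xi_\mu,\xi_\nu)$ has marginals $\mu$ and $\nu$. We ask when all these plans can be nearly optimal at once, that is, when
\begin{equation}\label{lip}
\int_0^1 d(\xi_\mu(t),\xi_\nu(t))\,dt\le S\,K_d(\mu,\nu)
\qquad\forall\,\mu,\nu\in\mathcal P_1(X)
\end{equation}
with some constant $S$. A family of mappings $\xi_\mu$ with laws $\mu$ satisfying (\ref{lip}) will be called a {\it Lipschitz parametrization}. Almost everywhere convergence is not required in this definition; it is replaced by the estimate in the mean.

Two basic constructions are known. On the real line the quantile functions give $S=1$. On an equilateral space, where all nonzero distances are equal, the sampling procedure of Kleinberg and Tardos \cite{KT} gives $S=2$. Its iteration works on ultrametric spaces, hence on spaces that embed into random ultrametrics in the sense of Bartal \cite{Ba}. This gives $S=O(\log n)$ for $n$-point spaces \cite{KT}, \cite{FRT}; for embeddings of this kind of snowflaked spaces see \cite{G}. The problem was studied systematically by Li and Anantharam \cite{LA}. Among other things, they showed that on $\mathbb R^n$, $n\ge2$, with the metric $|x-y|^q$, a Lipschitz parametrization exists for $q<1$, with the best constant of order $n^{q/2}$, and does not exist for $q=1$. A general obstruction was pointed out by Charikar \cite{Ch}: if $X$ embeds into $L^1$, then (\ref{lip}) gives a bi-Lipschitz embedding of $(\mathcal P_1(X),K_d)$ into $L^1$. There is no such embedding for the plane \cite{NS}. This argument gives no information about trees, for which $K_d$ embeds into $L^1$ isometrically. To our knowledge, no criterion has been available even for trees.

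Our first main result, Theorem \ref{t1}, applies to all complete separable metric spaces. It says that the two basic constructions are sufficient. If there is any parametrization with constant $S$, then on every finite subset a random iteration of quantile functions and Kleinberg--Tardos sampling achieves the constant $cS^3$. Our second main result, Theorem \ref{t2}, decides from the geometry of $X$ whether a parametrization exists, provided that $X$ has finite Nagata dimension. The obstruction is a comb: an almost geodesic chain with many points lying off it at many scales.

The results are stated in Section 3. Section 4 contains the sampling procedures and two necessary conditions. Section 5 contains the main construction and the proofs of the theorems. Examples are treated in Section 6. In Section 5 we use stopping regions in the spirit of David and Semmes \cite{DS} and a change of metric related to the characterization of snowflakes by Tyson and Wu \cite{TW}; no results of these works are needed.

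\section{Notation and terminology}

The letter $c$ denotes positive absolute constants, which may change from line to line. Balls $B(x,r)$ are closed. A number is {\it dyadic} if it equals $2^k$ with $k\in\mathbb Z$. The space $X$ has at least two points.

For a finite metric space $F$ let $S(F)$ be the infimum of the constants in (\ref{lip}); here any probability space may be used in place of $[0,1]$. For a general metric space put $S(X)=\sup_F S(F)$, where $F$ runs over the finite subsets of $X$. Clearly, $S(X)\ge1$.

Let $Y_1,\dots,Y_n$ be disjoint finite metric spaces and let $\Delta$ be a metric on $\{1,\dots,n\}$ such that
\begin{equation}\label{comp}
\Delta(i,j)\ge2\max(\diam Y_i,\diam Y_j),\qquad i\ne j.
\end{equation}
Their {\it composition} over $\Delta$ is the union of the $Y_i$ in which the distances inside each $Y_i$ are kept and all distances between $Y_i$ and $Y_j$ equal $\Delta(i,j)$; cf. \cite{BLMN}. Let $\mathcal H$ be the smallest class that contains the one-point spaces and is closed under composition over equilateral metrics and over metrics isometric to subsets of $\mathbb R$. Let $H(X)$ be the infimum of the numbers $D$ such that every finite set $F\subset X$ carries a random metric $d_\omega$, taking finitely many values, with
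$$
(F,d_\omega)\in\mathcal H,\qquad d\le d_\omega,\qquad \E\, d_\omega(x,y)\le D\,d(x,y)\quad\forall\,x,y\in F.
$$

A {\it chain} is a finite sequence of points $x_0,\dots,x_n$. Its edges are the pairs $e=(x_i,x_{i+1})$. We write $e^-=x_i$ and $|e|=d(x_i,x_{i+1})$, and the length of the chain is $\sum|e|$. A chain of distinct points is {\it $\lambda$-straight} if the length of its part between any two vertices $x_i,x_j$ is at most $\lambda\, d(x_i,x_j)$.

Let $\Gamma$ be a $2$-straight chain of length $\ell>0$. A {\it tooth} is a point $y\in X$ whose {\it height} $h(y)=d(y,\Gamma)$ belongs to $(0,\ell]$, together with a choice of a nearest vertex $b(y)\in\Gamma$, called its {\it foot}. The tooth has class $k$ if $2^k\le h(y)<2^{k+1}$. A {\it comb} with spine $\Gamma$ is a finite set of teeth in which the feet of distinct teeth of the same class $k$ are at distance at least $2^k$. Put
$$
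\cb(X)=\sup\ \frac1\ell\sum_y h(y),
$$
where the supremum is taken over all combs in $X$.

We shall use the following count. For every comb, every $z\in X$, $a\ge1$ and $h_0>0$,
\begin{equation}\label{count}
\sum\bigl\{h(y)\colon\ h(y)\le h_0,\ d(b(y),z)\le a\,h(y)\bigr\}\le c\,a\,h_0 .
\end{equation}
Indeed, the feet of such teeth of class $k$ lie in a part of $\Gamma$ of length at most $8a2^k$, so there are at most $9a$ of them.

The space $X$ has {\it finite Nagata dimension} if there is $N\ge1$ such that, for every $r>0$, it can be covered by sets of diameter at most $r$ with every ball of radius $r/N$ meeting at most $N$ of them. We call $N$ a Nagata constant of $X$. It is inherited by subsets. Doubling spaces have finite Nagata dimension, and all metric trees have a common Nagata constant (see \cite{LS}).

\section{Lipschitz parametrizations}

\begin{theorem}\label{t1}
For every metric space $X$ we have
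$$
\tfrac14 S(X)\le H(X)\le c\,S(X)^3 .
$$
A complete separable metric space admits a Lipschitz parametrization if and only if $H(X)<\infty$. In this case there is a parametrization satisfying {\rm(\ref{lip})} with $S=S(X)$ for which $(\mu,t)\mapsto\xi_\mu(t)$ is Borel on $\mathcal P_1(X)\times[0,1]$.
\end{theorem}

\begin{theorem}\label{t2}
For every metric space $X$ we have
$$
\cb(X)\le c\,S(X)^2 .
$$
If $X$ has a Nagata constant $N$, then
$$
S(X)\le4H(X)\le cN^3(1+\cb(X)).
$$
Thus, a complete separable metric space of finite Nagata dimension admits a Lipschitz parametrization if and only if $\cb(X)<\infty$.
\end{theorem}

\begin{corollary}\label{c1}
For every subset $X$ of a metric tree,
$$
c^{-1}\sqrt{\cb(X)}\le S(X)\le c\,(1+\cb(X)).
$$
There are $n$-point tree metrics with $S\ge c^{-1}\sqrt{\log n}$. There is a compact tree in the plane that admits no Lipschitz parametrization, either for the Euclidean metric or for its path metric.
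\end{corollary}

Recall that $X$ is Ahlfors $s$-regular if it carries a Borel measure for which the measure of $B(x,r)$ is comparable to $r^s$ for $0<r\le\diam X$.

\begin{corollary}\label{c2}
Let $X$ be complete and Ahlfors $s$-regular. If $s=1$, then $X$ admits a Lipschitz parametrization. If $s>1$ and $X$ contains a nonconstant rectifiable curve, then it does not.
\end{corollary}

\section{Auxiliary results}

The first lemma is the sampling procedure of \cite{KT} in its Poisson form (see also \cite{LA}).

\begin{lemma}\label{sample}
Let $I$ be a finite set. There are random elements $J(a)\in I$, indexed by the nonzero vectors $a\in[0,\infty)^I$, such that
$$
P(J(a)=i)=\frac{a_i}{\sum_j a_j},\qquad
P(J(a)\ne J(a'))\le\frac{\sum_i|a_i-a_i'|}{\sum_i\max(a_i,a_i')}.
$$
\end{lemma}
\begin{proof}
Take a Poisson process of points $(i,h,t)\in I\times[0,\infty)^2$ of unit intensity. Let $J(a)$ be the index $i$ of the point with the least $t$ among those with $h<a_i$. If the first point with $h<\max(a_i,a_i')$ satisfies $h<\min(a_i,a'_i)$, then $J(a)=J(a')$.
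\end{proof}

We shall also use this lemma to produce partitions. Suppose that every point $x$ of a finite set has weights $a_i(x)\ge0$ with $\sum_i a_i(x)\ge1$. The level sets of $x\mapsto J(a(x))$ form a random partition. Its $i$th part lies in $\{a_i>0\}$, and it separates $x$ from $y$ with probability at most $\sum_i|a_i(x)-a_i(y)|$.

\begin{lemma}\label{hier}
If $Y\in\mathcal H$, then $S(Y)\le4$. Consequently, $S(X)\le4H(X)$ for every $X$.
\end{lemma}
\begin{proof}
We define by induction a random point $\xi_\mu$ with law $\mu/\mu(Y)$ for every nonzero nonnegative measure $\mu$ on $Y$. Let $Y$ be a composition of $Y_1,\dots,Y_n$. Choose an index $i$ with probabilities proportional to $\mu(Y_i)$. Use the quantile function of a common uniform variable if $\Delta$ is a line metric, and Lemma \ref{sample} if $\Delta$ is equilateral. Then apply the construction for $Y_i$, with independent randomness, to $\mu|_{Y_i}$. We claim that
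\begin{equation}\label{add}
\E\, d(\xi_\mu,\xi_\nu)\le\frac{2\varepsilon\diam Y}{\nu(Y)}\qquad\text{if }\nu=\mu+\varepsilon\delta_x .
\end{equation}
In both cases the event that the two indices differ contributes at most $\varepsilon\diam Y/\nu(Y)$. If they coincide, only the index $i$ with $x\in Y_i$ matters. It is chosen with probability at most $\nu(Y_i)/\nu(Y)$. By induction and (\ref{comp}), it contributes at most $2\varepsilon\diam Y_i/\nu(Y)\le\varepsilon\diam Y/\nu(Y)$. This proves (\ref{add}).

Now let $\mu=\beta+\varepsilon\delta_x$ and $\nu=\beta+\varepsilon\delta_y$, where $\beta\ge0$. Then
$$
\E\, d(\xi_\mu,\xi_\nu)\le4\varepsilon\, d(x,y)/\mu(Y).
$$
If $x,y$ lie in the same $Y_i$, the indices coincide and this follows by induction. Let $x\in Y_i$, $y\in Y_j$, $i\ne j$. The event that the indices differ contributes at most $2\varepsilon\Delta(i,j)/\mu(Y)$. By (\ref{add}) and (\ref{comp}), each of the common indices $i,j$ contributes at most $\varepsilon\Delta(i,j)/\mu(Y)$. This proves the estimate. Moving the atoms of an optimal plan one at a time, we obtain $S(Y)\le4$.

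For the last assertion, apply the construction to $(F,d_\omega)$ and use the inequalities $d\le d_\omega$ and $\E K_{d_\omega}\le DK_d$.
\end{proof}

\begin{lemma}\label{borel}
If $X$ is complete and separable and $S(X)<\infty$, then there is a jointly Borel parametrization satisfying {\rm(\ref{lip})} with $S=S(X)$.
\end{lemma}
\begin{proof}
Let $\{\mu_i\}$ be a sequence of finitely supported measures that is dense in $(\mathcal P_1(X),K_d)$. The first $n$ of them can be coupled with the constant $S+1/n$. The product of their supports over all $i$ is compact and metrizable. Passing to a weak limit, we obtain a coupling of the whole sequence with the constant $S$. Realize it by Borel mappings $\zeta_i\colon[0,1]\to X$.

Let $i(\mu,n)$ be the least $i$ with $K_d(\mu_i,\mu)<2^{-n}$; this is a Borel function of $\mu$. Put $\xi_\mu(t)=\lim_n\zeta_{i(\mu,n)}(t)$ if the limit exists, and let $\xi_\mu(t)$ be a fixed point otherwise. This mapping is jointly Borel. For each $\mu$ the mean distances between consecutive terms are summable. Hence the sequence converges almost everywhere and in the mean. Therefore $\xi_\mu$ has law $\mu$ and (\ref{lip}) holds.
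\end{proof}

The next lemma differentiates a parametrization. The result is a nearly optimal flow that depends linearly on the difference of the marginals.

\begin{lemma}\label{flow}
Let $X$ be finite. There are antisymmetric functions $\Phi_{xy}$ on $X\times X$, where $x,y\in X$, such that $\Phi_{xy}+\Phi_{yz}=\Phi_{xz}$ and, for all $\psi\colon X\to\mathbb R$,
\begin{gather*}
\sum_{\{p,q\}}\Phi_{xy}(p,q)(\psi(p)-\psi(q))=\psi(x)-\psi(y),\\
\sum_{\{p,q\}}|\Phi_{xy}(p,q)|\,d(p,q)\le S(X)\,d(x,y).
\end{gather*}
\end{lemma}
\begin{proof}
Embed $X$ isometrically into a finite-dimensional normed space and take $\xi$ from Lemma \ref{borel}. Let $U$ be an open ball whose closure lies in the relative interior of the simplex $\mathcal P_1(X)$. Normalize Lebesgue measure on the affine hull of the simplex so that $U$ has measure $1$. Put $u_t(\mu)=\xi_\mu(t)$. For $v=\delta_x-\delta_y$, the lower semicontinuity of variation and Fatou's lemma give
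$$
\int_0^1|D_vu_t|(U)\,dt\le\liminf_{\varepsilon\to0+}\frac1\varepsilon\int_U\int_0^1 d(\xi_\mu,\xi_{\mu+\varepsilon v})\,dt\,d\mu\le S(X)\,d(x,y).
$$
These vectors $v$ span the tangent space. Hence, for almost every $t$, the sets $E_p=\{u_t=p\}$ form a partition of $U$ into sets of finite perimeter.

By the structure theorem for such partitions \cite[Theorem 4.17]{AFP}, almost every point of the union of the reduced boundaries, with respect to the surface measure, belongs to exactly two of them, and the two normals there are opposite. Thus there are vector measures $\Theta_{pq}=-\Theta_{qp}$, mutually singular for distinct pairs $\{p,q\}$, such that $D1_{E_p}=\sum_q\Theta_{pq}$. It follows that
$$
|D_vu_t|(U)=\sum_{\{p,q\}}d(p,q)\,|v\cdot\Theta_{pq}|(U).
$$
These measures depend measurably on $t$, since $(v\cdot\Theta_{pq})^+=(D_v1_{E_p})^+\wedge(D_v1_{E_q})^-$. Put
$$
\Phi_{xy}(p,q)=\int_0^1 v\cdot\Theta_{pq}(U)\,dt .
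$$
This expression is linear in $v$ and satisfies the required bound. Finally, $\int_0^1 1_{E_p}(\mu)\,dt=\mu(\{p\})$. Differentiating, we obtain $\sum_q\Phi_{xy}(p,q)=v(\{p\})$, which is the required identity.
\end{proof}

We now show that combs are an obstruction. A single tooth forces a loss, which can be detected by comparing three measures. By giving different teeth masses of different orders we make these losses add up.

\begin{lemma}\label{lower}
For every metric space, $\cb(X)\le cS(X)^2$.
\end{lemma}
\begin{proof}
Fix a comb with spine $\Gamma$ of length $\ell$. We can assume that $X$ consists of its points. Let $\xi$ be a parametrization with the constant $S=S(X)$, and let $L=120S$. For a tooth $y$ we write $h=h(y)$, $b=b(y)$ and $r=Lh$.

{\it Step 1: selection of teeth.}
Let $p$ and $q$ be the first vertices on the two sides of $b$ whose distance from $b$ along $\Gamma$ is at least $r$. Discard the tooth unless both exist and both distances are at most $2r$. The foot of a discarded tooth lies within $Lh$ of an end of $\Gamma$ or of an endpoint of an edge longer than $Lh$. By (\ref{count}), the total height of the discarded teeth is at most $cL\ell$.

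Go through the other teeth in order of decreasing height. Retain a tooth if $B(b,10r)$ contains none of the points $p,q,y$ belonging to the teeth retained before it. Let $h_1,h_2,\dots$ be the retained heights. Applying (\ref{count}) to these points, we obtain
\begin{equation}\label{sel}
\sum_y h(y)\le cL\ell+cL\sum_j h_j .
\end{equation}
Denote by $[p,q]$ the part of $\Gamma$ between $p$ and $q$. If these parts for two retained teeth share an edge, then the heights differ by a factor greater than $2$. Otherwise the earlier tooth would lie within $7r$ of the foot of the later one.

{\it Step 2: test functions.}
With a retained tooth we associate the $1$-Lipschitz functions
\begin{gather*}
\psi_p=(r/4-d(\cdot,p))_+,\qquad \psi_q=(r/4-d(\cdot,q))_+,\\
\psi_y=(h/2-d(\cdot,y))_+,\qquad \psi_o=\min\bigl(r,(d(\cdot,b)-3r)_+\bigr).
\end{gather*}
For an edge $e$ let $\Psi_e$ consist of the functions $\psi_y,\psi_o$ of the teeth with $e\subset[p,q]$, the functions $\psi_p$ of the teeth with $e\subset[b,q]$, and the functions $\psi_q$ of the teeth with $e\subset[p,b]$. Then
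\begin{equation}\label{sumlip}
\sum_{\psi\in\Psi_e}|\psi(u)-\psi(v)|\le c\,d(u,v)\qquad\forall\,u,v\in X .
\end{equation}
To see this, consider the four kinds of functions separately. Put $a=h$ and $\varrho=d(\cdot,\Gamma)$ for $\psi_y$, and put $a=r$ and $\varrho=d(\cdot,e^-)$ for the other kinds. Each function takes values in $[0,a]$ and is constant on each of the sets $\{\varrho\le a/4\}$ and $\{\varrho\ge6a\}$. The numbers $a$ differ by factors greater than $2$. Let $\varrho(u)\le\varrho(v)$. Only the functions with $\varrho(u)/6<a<4\varrho(v)$ contribute. If $\varrho(v)\le2\varrho(u)$, their number is bounded. Otherwise the sum of these $a$ is at most $8\varrho(v)\le16d(u,v)$.

{\it Step 3: a random background measure.}
Choose positive integers $N_j\ge200\sum_{i>j}N_i$ and put $\varepsilon^{-1}=1+\sum_j(2N_j-1)$. Independently for each $j$, choose a uniformly random ordering $(w,u,v)$ of the three points $p,q,y$ of the $j$th tooth and a uniformly random $k\in\{0,\dots,N_j-1\}$. Put
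$$
\beta_j=\varepsilon\bigl(N_j\delta_w+k\delta_u+(N_j-1-k)\delta_v\bigr),\qquad
\beta=\sum_j\beta_j,\qquad \zeta_x=\xi_{\beta+\varepsilon\delta_x}.
$$
Then $\E\, d(\zeta_x,\zeta_{x'})\le S\varepsilon\, d(x,x')$. The quantity
$$
A(\psi;x,x')=\varepsilon^{-1}\E|\psi(\zeta_x)-\psi(\zeta_{x'})|
$$
satisfies the triangle inequality in $x,x'$, and it does not exceed $Sd(x,x')$ if $\psi$ is $1$-Lipschitz.

Fix $j$ and put $m=\varepsilon N_j$, $\beta'=\beta-\beta_j$. For distinct $w,u\in\{p,q,y\}$ let $\xi^{wu}=\xi_{\beta'+m\delta_w+m\delta_u}$. Transferring the mass $m$ from $u$ to $v$ in $N_j$ equal portions, we find that
\begin{equation}\label{tele}
\E|\psi(\xi^{wu})-\psi(\xi^{wv})|\le3m\,A(\psi;u,v).
\end{equation}
By the selection rule, $\beta'(B(b,10r))\le m/100$. Hence the following event has probability at least $0.97m$: we have $\xi^{py}=y$, and each of the three variables $\xi^{wu}$ lies either in $\{w,u\}$ or outside $B(b,10r)$. On this event one of four cases occurs:
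\begin{itemize}
\item $\xi^{qy}\ne y$, and then $\psi_y(\xi^{py})-\psi_y(\xi^{qy})=h/2$;
\item $\xi^{pq}=p$, and then $\psi_p(\xi^{pq})-\psi_p(\xi^{py})=r/4$;
\item $\xi^{pq}=q$ and $\xi^{qy}=y$, and then $\psi_q(\xi^{pq})-\psi_q(\xi^{qy})=r/4$;
\item $\xi^{pq}\notin B(b,10r)$, and then $\psi_o(\xi^{pq})-\psi_o(\xi^{py})=r$.
\end{itemize}
Therefore, by (\ref{tele}),
$$
\frac2hA(\psi_y;p,q)+\frac4r\bigl[A(\psi_p;y,q)+A(\psi_q;y,p)+A(\psi_o;y,q)\bigr]\ge0.3 .
$$
Replacing the point $y$ by $b$ in the square brackets changes the left-hand side by at most $12Sh/r=0.1$. Thus
$$
A(\psi_y;p,q)+A(\psi_p;b,q)+A(\psi_q;b,p)+A(\psi_o;b,q)\ge h/10 .
$$
Apply the triangle inequality along $\Gamma$, sum over $j$ and use (\ref{sumlip}):
$$
\sum_jh_j\le10\sum_{e=(x,x')}\ \sum_{\psi\in\Psi_e}A(\psi;x,x')\le cS\ell .
$$
Together with (\ref{sel}) this completes the proof.
\end{proof}

\section{Construction of random metrics and proofs of the theorems}

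In the lemmas of this section $X$ is finite, $M=1+\cb(X)$ and $\eta=10^{-6}$.

The plan is as follows. Where $X$ looks like a line, we use a line metric. At the remaining locations and scales we cut $X$ at random. Ordinary random cuts would cost a pair of points a constant at each such scale. The absence of large combs will allow us to replace these constants by the terms of a geometric series.

We define sets $F_r\subset X$ for dyadic $r$ by induction from small scales to large ones. If $r$ is less than all nonzero distances, put $F_r=X$. Given $F_t$ for all dyadic $t<r$, put
$$
\rho_r(u)=\max\{t-\eta\, d(u,z)\colon\ t<r,\ z\in F_t\}.
$$
This function is $\eta$-Lipschitz, takes values in $(0,r/2]$ and is nondecreasing in $r$. An edge $(u,v)$ is {\it $r$-fine} if $d(u,v)\le\max(\rho_r(u),\rho_r(v))$. Let $\Lambda_r(u,v)\in[0,\infty]$ be the least length of a chain of $r$-fine edges from $u$ to $v$. We declare that $u\notin F_r$ if and only if the following three conditions hold:

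(a) there is $f\colon B(u,r)\to\mathbb R$ such that $\bigl||f(v)-f(v')|-d(v,v')\bigr|\le\eta r$ for all $v,v'\in B(u,r)$;

(b) there is a point $v$ with $r/2<d(u,v)\le r$;

(c) $\Lambda_r(u,v)\le1.1\,d(u,v)$ for every such $v$.

In particular, (a) and (b) hold at $u$ at every dyadic scale $t$ with $\rho_r(u)<t<r$. Moreover,
\begin{equation}\label{qc}
d(u,v)\le\Lambda_r(u,v)\le1.1\,d(u,v)\qquad\text{if }d(u,v)\le r/2 .
\end{equation}
Indeed, take a dyadic $t$ with $t/2<d(u,v)\le t$. If $u\in F_t$, then the edge $(u,v)$ is $r$-fine. Otherwise we use (c) and the inequality $\Lambda_r\le\Lambda_t$.

\begin{lemma}\label{line}
Let $r$ be dyadic and let $Q\subset X$, $\diam Q\le r/1000$. There is a function $\tau\colon Q\to\mathbb R$ such that, for all $u,v\in Q$,
$$
|\tau(u)-\tau(v)|\le1.1\,d(u,v),\qquad d(u,v)\le2|\tau(u)-\tau(v)|+1000\rho_r(u).
$$
\end{lemma}
\begin{proof}
Write $\rho=\rho_r$ and $\Lambda=\Lambda_r$. If $\rho\ge r/16$ on $Q$, take $\tau=0$. Otherwise condition (b) at the scale $r/16$ gives a point $p$ such that $\tau=\Lambda(\cdot,p)$ takes values in $[0.03r,0.07r]$ on $Q$. The first inequality follows from (\ref{qc}).

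Let $s=d(u,v)>1000\rho(u)$. Take shortest $r$-fine chains from $u$ and from $v$ to $p$. We shall show that they start in the same direction. Put $t_0=\min(\tau(u),\tau(v))\ge30s$ and consider the numbers $t=2^{-j}t_0\ge4s$, $j\ge0$. For each of them the fine edges starting in $B(u,3t)$ have length at most $2(\rho(u)+3\eta t)\le t/1000$. Let $u_t$ be the last vertex of the first chain with $\Lambda(u,u_t)\le t$, and define $v_t$ similarly. Then $\Lambda(u,u_t)\ge0.999t$ and, by (\ref{qc}), $0.9t\le d(u,u_t)\le t$. The same holds for $v$. By (a), there is a function $f$ on $B(u,3t)$ that changes distances by at most $6\eta t$.

We prove by induction on $j$ that $d(u_t,v_t)\le t/2$. For $t=t_0$ we have
$$
d(u_t,p)+d(p,v_t)\le0.002t+1.1s\le t/2 .
$$
Suppose that the claim holds for $t$. The numbers $f(u_t)-f(u)$ and $f(v_t)-f(v)$ are at least $0.89t$ in absolute value and differ by less than $t$. Hence they have the same sign, and we can assume that both are positive. If $t/2\ge4s$, then $d(u_{t/2},u_t)\le0.501t$, whence $f(u_{t/2})-f(u)\in[0.44t,0.51t]$. The same is true for $v$. Therefore $d(u_{t/2},v_{t/2})\le s+0.08t\le t/4$, which completes the induction.

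Now take the last value $t\in[4s,8s)$. As shown above, we can assume that $f(u_t)-f(u)$ and $f(v_t)-f(v)$ are at least $0.89t$. Let, for instance, $f(u)\le f(v)$. Then $f(v)<f(u_t)$, so the chain from $u$ to $u_t$ has a vertex $x$ with $d(x,v)\le t/500\le s/50$. Consequently,
$$
\tau(u)=\Lambda(u,x)+\Lambda(x,p)\ge0.98s+\tau(v)-0.022s\ge\tau(v)+s/2 .
$$
This proves the second inequality.
\end{proof}

Fix a dyadic $T\ge1000\diam X$. We count the exceptional scales near a point by means of the functions
$$
\chi_t(u)=\Bigl(1-\frac{\eta\, d(u,F_t)}{2t}\Bigr)_+,\qquad
n(u,s)=\sum_{s\le t\le T}\chi_t(u),\quad s>0,
$$
where the sum is taken over dyadic $t$, and $\chi_t=0$ if $F_t$ is empty. The function $n(u,s)$ is nonincreasing in $s$ and tends to infinity as $s\to0$. Since $\chi_t$ takes values in $[0,1]$ and is $\eta/(2t)$-Lipschitz, we have
\begin{equation}\label{n}
\begin{gathered}
|n(u,s)-n(v,s)|\le1\quad\text{if }d(u,v)\le s/\eta,\\
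n(u,s/2)\le n(u,s)+1 .
\end{gathered}
\end{equation}
The next lemma is the only place in this section where combs are used directly.

\begin{lemma}\label{pack}
Let $\kappa=\eta/8$. If $\Gamma$ is a $(1+\kappa)$-straight chain of length $\ell$, then
$$
\sum_e|e|\,\bigl(n(e^-,|e|)-n(e^-,\ell)\bigr)\le c_0M\ell,
$$
where $c_0$ is an absolute constant.
\end{lemma}
\begin{proof}
It suffices to estimate the sum of $|e|$ over all pairs $(e,t)$ with dyadic $t\in[|e|,\ell]$ and $\chi_t(e^-)>0$. Let $A=3/\eta$. The edges of length at most $t$ that start in a given ball of radius $3At$ have total length at most $ct$.

The scales $t>\ell/A$ contribute at most $c\ell$. The same bound holds for the pairs for which $B(e^-,At)$ contains an end of $\Gamma$ or an endpoint of an edge $e'$ with $|e'|>\kappa t$, because each $e'$ accounts for at most $\sum_{t<|e'|/\kappa}ct\le c|e'|$.

Next, consider the pairs with $t\le\ell/A$ for which $B(e^-,At)$ contains a point at distance more than $\kappa t$ from $\Gamma$. Take a comb with spine $\Gamma$ that is maximal under inclusion. For each such pair it has a tooth of height between $\kappa t/2$ and $2At$ whose foot is within $3At$ of $e^-$. A tooth of height $h$ accounts in this way for at most $ch$. So these pairs contribute at most $cM\ell$.

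Let $(e,t)$ be one of the remaining pairs. There is $z\in F_t$ with $B(z,2t)\subset B(e^-,At)$. Condition (a) holds at $z$: take for $f(v)$ the arclength coordinate of a vertex nearest to $v$. Condition (b) also holds, since $\Gamma$ passes within $\kappa t$ of $z$ and leaves $B(z,2t)$ by edges of length at most $\kappa t$. Hence (c) fails. Thus, there is $v$ with $D=d(z,v)\in(t/2,t]$ and $\Lambda_t(z,v)>1.1D$.

The part of $\Gamma$ between vertices nearest to $z$ and $v$ has length at most $D+\eta t$ and lies in $B(z,2t)$. Let $g$ be the total length of those of its edges that are not $t$-fine. By (\ref{qc}),
$$
1.1D<\Lambda_t(z,v)\le D+2\eta t+0.1g,
$$
so $g\ge t/4$. All these edges are $2t$-fine, because $\rho_{2t}\ge t-2\eta t$ on $B(z,2t)$.

Let $G_t$ be the total length of the edges of $\Gamma$ that are $2t$-fine but not $t$-fine. Then $\sum_tG_t\le\ell$. We have shown that, for each remaining pair, $B(e^-,At)$ contains such edges of total length at least $t/4$. Hence, for fixed $t$, the corresponding points $e^-$ can be covered by at most $4G_t/t$ balls of radius $2At$. So the remaining pairs contribute at most $c\sum_tG_t\le c\ell$.
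\end{proof}

We now multiply the length of an edge by $e^{-\alpha}$ for each exceptional scale above it. If $\alpha$ is small, this creates no substantial shortcuts.

\begin{lemma}\label{metric}
There is $\alpha\in[(cM)^{-1},\log2]$ such that, with
$$
w(u,s)=s\exp(-\alpha n(u,s)),
$$
some metric $\widetilde d$ on $X$ satisfies
$$
\tfrac1{32}\,w(u,d(u,v))\le\widetilde d(u,v)\le w(u,d(u,v)),\qquad u\ne v .
$$
\end{lemma}
\begin{proof}
Let $\varepsilon=\kappa/8$. Take the least integer $m>4c_0M+2$ with $2^{2-m}\le\varepsilon/2$, and put $\alpha=\varepsilon/(4m+12)$. Then $e^{\alpha(m+3)}\le1+\varepsilon/2$. Let $\delta(u,v)$ be the smaller of the numbers $w(u,d(u,v))$ and $w(v,d(u,v))$. By (\ref{n}), they differ by a factor of at most $e^\alpha\le2$. Let $\widetilde d$ be the shortest path metric for the edge lengths $\delta$. It suffices to show that $\phi=\min_{u\ne v}\widetilde d(u,v)/\delta(u,v)$ exceeds $1/16$. Suppose that $\phi\le1/16$.

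Let the minimum be attained at $(p,q)$. Put $R=d(p,q)$ and $n_0=n(p,R)$. Take a $\delta$-shortest chain from $p$ to $q$ and stop it at its first vertex $q'$ with $d(p,q')\ge R$. Its $\delta$-length is at most $\phi Re^{-\alpha n_0}$. For $u\in B(p,R)$ let $r(u)$ be the largest dyadic number with $n(u,r(u))\ge n_0+m$. By (\ref{n}), we have $r(u)\le2^{2-m}R$ and
\begin{equation}\label{ru}
\begin{gathered}
n(u,s)\le n_0+m+1\quad\text{for }s\ge r(u),\\
n(u,s)\ge n_0+m-1\quad\text{for }s\le2r(u).
\end{gathered}
\end{equation}
We pass to a coarser chain. Put $y_0=p$ and let $y_{i+1}$ be the first vertex after $y_i$ with $d_i:=d(y_i,y_{i+1})\ge r(y_i)$. When there is no such vertex, finish with an edge to $q'$; its length is at most $\varepsilon R/2$. For all the other edges,
$$
\widetilde d(y_i,y_{i+1})\ge\phi\,\delta(y_i,y_{i+1})\ge\phi\, d_i\,e^{-\alpha(n_0+m+2)} .
$$
Summing and dividing by $\phi>0$, we see that the coarse chain has length at most $(1+\varepsilon)R$.

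Call a coarse edge long if $d_i>2r(y_i)$. In this case the original edge ending at $y_{i+1}$ starts within $r(y_i)$ of $y_i$ and has length at least $d_i/2$. By (\ref{n}) and (\ref{ru}), its $\delta$-length is at least $\frac12d_ie^{-\alpha(n_0+m+3)}$. Hence the long edges have total length at most $4\phi R\le R/4$.

As long as the chain has a part whose length exceeds $1+\kappa$ times the distance between its ends, replace this part by a single edge. Each replacement saves at least the fraction $\kappa/2$ of the replaced length, and the total saving is at most $\varepsilon R$. So the coarse edges that disappear have total length at most $2\varepsilon R/\kappa=R/4$.

We arrive at a $(1+\kappa)$-straight chain of length $\ell\in[R,2R]$. It contains coarse edges of total length at least $R/2$ that are not long. For each of them, (\ref{n}) and (\ref{ru}) give $n(y_i,d_i)-n(y_i,\ell)\ge m-2$. Lemma \ref{pack} yields $(m-2)R/2\le2c_0MR$, contrary to the choice of $m$.
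\end{proof}

Put $\theta_s(x,y)=w(x,d(x,y))/w(x,s)$ for $x\ne y$, and $\theta_s(x,x)=0$. The function $w(x,s)$ increases in $s$. By (\ref{n}),
\begin{equation}\label{theta}
\theta_s\le\theta_{s'}\le2(s/s')^2\theta_s\quad\text{for }s'\le s .
\end{equation}
Also $\theta_s(x,y)\le d(x,y)/s$ if $d(x,y)\le s$. For a nonempty set $V\subset X$ let
$$
g_{V,s}(x)=\max_{v\in V}\Bigl(1-\frac{32\,\widetilde d(v,x)}{w(v,s)}\Bigr)_+ .
$$
This function takes values in $[0,1]$ and equals $1$ on $V$. By Lemma \ref{metric}, it vanishes where $d(x,V)\ge s$, and
\begin{equation}\label{g}
|g_{V,s}(x)-g_{V,s}(y)|\le64\,\theta_s(x,y).
\end{equation}
Indeed, we can assume that $d(x,y)\le s$. Then only the points $v\in B(x,2s)$ matter, and for them $w(v,s)\ge w(x,s)/2$.

In the next two lemmas $D$ denotes either $S(X)$ or $N^3$, where $N$ is a Nagata constant of $X$.

\begin{lemma}\label{split}
There are numbers $\gamma_t(x,y)\ge0$, where $t$ is dyadic, such that $\sum_t\gamma_t(x,y)\le cD\,d(x,y)$ and the following holds. Every set $G\subset X$ with $\diam G\le10^5t$ has a random partition into sets of diameter at most $t/1000$ that separates $x,y\in G$ with probability at most
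$$
cD\,\theta_t(x,y)+\gamma_t(x,y)/t .
$$
\end{lemma}
\begin{proof}
We use Lemma \ref{sample}. Let first $D=N^3$. Cover $X$ by sets $V$ of diameter at most $t/2000$ so that each ball of radius $s=t/(4000N)$ meets at most $N$ of them. By (\ref{theta}) and (\ref{g}), the weights $g_{V,s}$ give the assertion with $\gamma_t=0$.

Let now $D=S(X)$. Put $s=10^{-4}t$, fix $o\in G$ and take $\Phi$ from Lemma \ref{flow}. We use the weight $g_{B(o,2s),s}(x)$ and, for all ordered pairs $(p,q)$, the weights
$$
a_{pq}(x)=|\Phi_{xo}(p,q)|\,\frac{\min(d(p,q),s)}s\,g_{B(p,2s),s}(x)\,\bigl(1-g_{\{q\},s}(x)\bigr).
$$
Each weight is supported in a ball of radius $3s$, which gives the bound on diameters.

The sum of the weights is at least $1$. This is clear if $d(x,o)\le2s$. Otherwise apply Lemma \ref{flow} to $\psi=\min(s,(d(x,\cdot)-s)_+)$:
$$
s=\psi(o)-\psi(x)\le\sum_{\psi(p)<\psi(q)}|\Phi_{xo}(p,q)|\min(d(p,q),s).
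$$
In this sum $d(x,p)<2s$ and $d(x,q)>s$, so the last two factors in $a_{pq}(x)$ equal $1$.

It remains to compare the weights at $x$ and $y$. By (\ref{theta}) and (\ref{g}), the change in the first weight and in the last two factors of $a_{pq}$ contributes at most
$$
c\,\theta_s(x,y)\Bigl(1+s^{-1}\sum_{p,q}|\Phi_{yo}(p,q)|\,d(p,q)\Bigr)\le cD\,\theta_t(x,y).
$$
We have $\Phi_{xo}-\Phi_{yo}=\Phi_{xy}$ and $1-g_{\{q\},s}(x)\le64\min(1,d(x,q)/s)$. Hence the change in the first factor contributes at most $\gamma_t(x,y)/t$, where
$$
\gamma_t(x,y)=c\sum_{p\in B(x,3s),\ q\in X}|\Phi_{xy}(p,q)|\,\min(d(p,q),s)\,\min\Bigl(1,\frac{d(x,q)}s\Bigr).
$$
Fix $p,q$ and sum over $t$. The sum of the last factor over $s\ge d(x,q)/6$ is bounded. If $s<d(x,q)/6$ and $d(x,p)\le3s$, then $s\le d(p,q)/3$, and the sum of such $s$ is at most $d(p,q)$. Therefore $\sum_t\gamma_t(x,y)\le c\sum_{p,q}|\Phi_{xy}(p,q)|\,d(p,q)\le cD\,d(x,y)$.
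\end{proof}

\begin{lemma}\label{main}
We have $H(X)\le cDM$.
\end{lemma}
\begin{proof}
A {\it block} is a pair $(Q,r)$, where $r$ is dyadic and $Q\subset X$ is a nonempty set with $\diam Q\le r/1000$. Starting from $(X,T)$, we divide each block with more than one point into groups, and then each group into smaller blocks. Every division uses new independent randomness.

{\it Step 1: division of a block.}
Let $\rho=\rho_r$ and take $\tau$ from Lemma \ref{line}. Put $V_z=B(z,4000\rho(z))$. Go through $Q$ in order of decreasing $\rho$, and declare a point a center unless it belongs to $V_z$ for an earlier center $z$. The sets $V_z$ corresponding to the centers cover $Q$. By Lemma \ref{line}, distinct centers satisfy
\begin{equation}\label{cent}
4000\max(\rho(z),\rho(z'))<d(z,z')\le3|\tau(z)-\tau(z')| .
\end{equation}
Apply Lemma \ref{sample} to the weights $g_{V_z,\rho(z)}$. This divides $Q$ into groups $G_z\subset B(z,4001\rho(z))$; empty groups are ignored. On this ball $0.99\rho(z)\le\rho\le1.01\rho(z)$. If the weight of a center $z$ does not vanish at $x\in Q$, then $|\tau(z)-\tau(x)|\le c\rho(x)$. By (\ref{cent}), the number of such centers is bounded. Thus, by (\ref{theta}) and (\ref{g}), points $x,y\in Q$ with $d(x,y)\le\rho(x)$ fall into different groups with probability at most $c\,\theta_{\rho(x)}(x,y)$.

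Let $t_z$ be the dyadic number in $(\rho(z)/2,\rho(z)]$. Divide $G_z$ by Lemma \ref{split} with $t=t_z$. For each part $Q'$, the pair $(Q',t_z)$ is a new block. Since $t_z\le r/2$, the process ends with singletons.

{\it Step 2: the metric.}
For $x\ne y$ consider the last block containing both points. Put
$$
d_\omega(x,y)=
\begin{cases}
20|\tau(z)-\tau(z')|&\text{if }x\in G_z,\ y\in G_{z'},\ z\ne z',\\
10^4\rho(z)&\text{if }x,y\in G_z .
\end{cases}
$$
By induction, the $d_\omega$-diameter of a block $(Q,r)$ is at most $5000r$. Since $5000t_z\le10^4\rho(z)/2$, each group is the composition of its blocks over an equilateral metric. By (\ref{cent}), each block is the composition of its groups over a line metric. Thus $(X,d_\omega)\in\mathcal H$. The inclusion $G_z\subset B(z,4001\rho(z))$, (\ref{cent}) and the Lipschitz bounds for $\tau$ and $\rho$ also give
\begin{equation}\label{dom}
d(x,y)\le d_\omega(x,y)\le c\,(d(x,y)+\rho(x)).
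\end{equation}

{\it Step 3: the expected distance.}
Fix $x\ne y$ and write $s=d(x,y)$. Let $(Q_i,r_i)$, $i=0,1,\dots$, be the successive blocks containing $x$, and put $s_i=\rho_{r_i}(x)$. Condition on the process up to the creation of $Q_i$, and suppose that $y\in Q_i$ and $s_i\ge s$. Since $r_{i+1}$ is comparable to $s_i$, the probability that the division of $Q_i$ separates $x$ and $y$ does not exceed the conditional expectation of
$$
cD\,\theta_{s_i}(x,y)+c\,\gamma_{r_{i+1}}(x,y)/s_i .
$$
By (\ref{dom}) and the definition of $\theta$, it follows that
\begin{equation}\label{exp}
\E\, d_\omega(x,y)\le cs+c\,\E\sum_{i\colon s_i\ge s}\Bigl(Ds\,e^{-\alpha(n(x,s)-n(x,s_i))}+\gamma_{r_{i+1}}(x,y)\Bigr),
\end{equation}
where only blocks containing both points are counted. The numbers $r_i$ are distinct, so the terms with $\gamma$ sum to at most $cDs$.

By the definition of $\rho_{r_i}$, we have $s_i=t-\eta\, d(x,z)>0$ for some dyadic $t\le r_i/2$ and some $z\in F_t$. Then $t\ge s_i$ and $\chi_t(x)\ge1/2$. For $i\ge1$ we also have $t\le r_i/2<s_{i-1}$. Hence
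$$
n(x,s_i)\ge n(x,s_{i-1})+1/2 .
$$
So the exponentials in (\ref{exp}) sum to at most $(1-e^{-\alpha/2})^{-1}\le cM$, and $\E\, d_\omega(x,y)\le cDM\,d(x,y)$. The class $\mathcal H$ is closed under passing to subsets, so the lemma is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The first inequality is contained in Lemma \ref{hier}. For every finite $F\subset X$, Lemma \ref{main} with $D=S(F)$ and Lemma \ref{lower} give
$$
H(F)\le cS(F)(1+\cb(F))\le cS(X)^3 .
$$
A Lipschitz parametrization on $X$ restricts to its finite subsets, so its existence implies that $S(X)<\infty$. The converse and the Borel measurability follow from Lemma \ref{borel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The first inequality is Lemma \ref{lower}. The bound on $H(X)$ follows from Lemma \ref{main} with $D=N^3$, applied to the finite subsets of $X$. The rest follows from Theorem \ref{t1}.
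\end{proof}

\section{Trees and Ahlfors regular spaces}

\begin{proof}[Proof of Corollary \ref{c1}]
The two-sided estimate follows from Theorem \ref{t2}, since trees have a common Nagata constant. Let $X\subset\mathbb R^2$ be the union of $[0,1]\times\{0\}$ and the segments $\{j2^{-k}\}\times[0,2^{-k}]$, where $k\ge1$ and $j\in(0,2^k)$ is odd. This is a compact tree. The points $(i2^{-m},0)$, $0\le i\le2^m$, form a spine of length $1$. In both metrics the points $(j2^{-k},2^{-k})$ with $k\le m$ form a comb of total height $m/2$. Hence $\cb(X)=\infty$. This comb together with its spine is a tree with $2^{m+1}$ vertices for which $S\ge c^{-1}\sqrt m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
An Ahlfors regular space is doubling, so it is separable and has finite Nagata dimension. By Theorem \ref{t2}, we only have to decide whether $\cb(X)$ is finite. In this proof the constants may depend on $X$.

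Let $s=1$ and consider a comb with spine of length $\ell$. The balls $B(y,h(y)/4)$ have bounded overlap. Indeed, teeth whose balls share a point have comparable heights, and their feet lie within a bounded multiple of this height from one another. All these balls lie in one ball of radius $3\ell$. Comparing measures, we obtain $\sum h(y)\le C\ell$.

Let $s>1$ and fix $m$. A nonconstant rectifiable curve has a piece of some length $\ell>0$ whose ends are at distance at least $(1-2^{-m-1})\ell$. Divide this piece into $2^m$ parts of equal length. The division points satisfy $d(x_i,x_j)\ge(|i-j|-1/2)2^{-m}\ell$, so they form a $2$-straight chain $\Gamma$ of length between $\ell/2$ and $\ell$. Take a maximal comb with this spine.

Let $x\in\Gamma$ and $2^{-m}\ell\le r\le\ell/2$. The set of points of $B(x,r)$ lying within $\varepsilon r$ of $\Gamma$ has measure at most $C\varepsilon^{s-1}r^s$. Hence, for some $\varepsilon>0$ depending only on $X$, the ball $B(x,r)$ contains a point of height in $(\varepsilon r,r]$. By maximality, $x$ is within $3r$ of the foot of a tooth of height between $\varepsilon r/2$ and $2r$. As this holds for all $x\in\Gamma$, these teeth have total height at least $\ell/C$. Summing over dyadic $r$, we obtain $\cb(X)\ge(m-1)/C$.
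\end{proof}

\begin{remark}
\rm
The assumption on the Nagata dimension cannot be omitted from the criterion in Theorem \ref{t2}. Let $X=l^2$ with $d(x,y)=\|x-y\|^{1/2}$. Then $S(X)=\infty$ by the result of \cite{LA} quoted in the introduction. On the other hand, a $2$-straight chain of length $\ell$ satisfies $\ell^2/4\le\sum|e|^2$, so it has an edge of length at least $\ell/4$. Thus the foot of a tooth of height $h$ lies within $h$ of an end of the spine or of an endpoint of an edge of length at least $h/4$. By (\ref{count}), $\cb(X)<\infty$.
\end{remark}

\end{document}
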